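# Large-scale Multiple Testing under Arbitrary Dependence: Oracle FDR Control and the Uncertainty Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data from the two-group model, the optimal tradeoff between the false discovery rate (FDR) and the false non-discovery rate (FNR) was determined by Nie and Wu. Under arbitrary dependence, the standard guarantee divides the level by $\log n$, which leaves a vanishing fraction of discoveries in this model. We show that in the normal means problem this loss can be avoided entirely, provided that the effects are exchangeable and independent of the noise. A single procedure controls the FDR at every sample size, for all such effects and every joint law of the noise with standard normal, or merely subgaussian, marginals. When the noise is independent and Gaussian, the same procedure attains the oracle tradeoff for every prior, without knowing the null proportion. We also determine the second-order price of this robustness: for spike-and-slab priors such as the Laplace or Cauchy slab, the smallest possible excess FNR is $(\log\log n)^{-1/2+o(1)}$. The proofs rest on a stable form of Hardy's uncertainty principle. The oracle is also attained when the false discovery proportion is controlled with high probability. Among the noise densities proportional to $e^{-|x|^p}$, this last statement holds only for $p=2$.

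## 1 Introduction

### 1.1 Background and problem formulation

Suppose that we observe
$$X_i=\mu_i+\xi_i,\qquad i=1,\dots,n,$$
and test the null hypotheses $\mu_i=0$. A possibly randomized rule $\delta^n\in\{0,1\}^n$ rejects the $i$th hypothesis if $\delta_i=1$. Its false discovery and false non-discovery proportions are
$$\mathrm{FDP}=\frac{\sum_i\delta_i\mathbf 1\{\mu_i=0\}}{1\vee\sum_i\delta_i},\qquad \mathrm{FNP}=\frac{\sum_i(1-\delta_i)\mathbf 1\{\mu_i\ne0\}}{1\vee\sum_i(1-\delta_i)}.$$
Their expectations are the FDR [BH95] and the FNR [GW02].

The usual benchmark for power is the two-group model $P_G$. Here the $\mu_i$ are iid from a prior $G$ with $\pi_0\triangleq G(\{0\})\in(0,1)$, and the $\xi_i$ are iid $\mathcal N(0,1)$, independently of the effects. Let $\mathsf{mFNR}^*(\alpha)$ be the optimal tradeoff between the marginal versions of the two error rates, attained by thresholding the local false discovery rate [SC07].

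Nie and Wu [NW23] found two fundamental limits for an oracle who knows that the data follow $P_G$. Subject to $\mathrm{FDR}\le\alpha$, the smallest FNR converges to $\mathsf{FNR}^*(\alpha)$, the greatest convex minorant of $\mathsf{mFNR}^*$. Subject to $\mathrm{FDP}\le\alpha$ with high probability, the limit is $\mathsf{mFNR}^*(\alpha)$.

In applications, the marginal law of a null $z$-score is often trusted, while the joint law of the noise is unknown. We ask what becomes of these limits when the error guarantee may not rely on independence of the noise. Let $\mathcal P_n$ be the class of all laws of $(\mu,\xi)\in\mathbb R^n\times\mathbb R^n$ such that

- **(A1)** the vectors $\mu$ and $\xi$ are independent, and at least one of them is exchangeable;
- **(A2)** $\mathbb E e^{s\xi_i}\le e^{s^2/2}$ for every $i$ and every $s\in\mathbb R$.

This class contains every iid prior combined with every dependence structure on standard normal noise. It also contains every fixed mean vector combined with exchangeable noise satisfying (A2). The robust fundamental limit is
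$$\mathsf{FNR}^{\rm rob}_n(\alpha)\triangleq\inf\Big\{\mathrm{FNR}_{P_G}(\delta^n):\ \sup_{P\in\mathcal P_n}\mathrm{FDR}_P(\delta^n)\le\alpha\Big\}.\tag{1}$$

### 1.2 Can dependence imitate signal?

Let $F_n$, $G_n$ and $H_n$ be the empirical distributions of the $X_i$, the $\mu_i$ and the $\xi_i$. Under (A1), $F_n$ is close to the convolution $G_n*H_n$. Dependence enters by making $H_n$ a random measure that can be far from the standard normal law $\Phi$ [Efr07]. The statistician therefore faces a deconvolution problem in which neither factor is known.

**Example 1.** Let the noise be Gaussian with common correlation $\rho$. Then $H_n\approx\mathcal N(\sqrt\rho Z,1-\rho)$ for a standard normal $Z$. If the effects are iid $\mathcal N(0,\rho)$, then $F_n\approx\mathcal N(\sqrt\rho Z,1)$. The data look exactly like a constant effect plus independent noise.

This example has no true nulls, and that turns out to be essential. Suppose that $\Pi*H=G*\Phi$, where $\Pi(\{0\})>1/2$. Write $\hat\nu(t)=\int e^{itx}\nu(dx)$. Since $|\hat\Pi|$ is bounded away from zero, $\hat H(t)=O(e^{-t^2/2})$. On the other hand, (A2) suggests that $H$ should have tails no heavier than those of $\Phi$.

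Hardy's theorem [Har33] says that a function which is $O(e^{-x^2/2})$, and whose Fourier transform is $O(e^{-t^2/2})$, is a multiple of the normal density. Thus a histogram that looks like a normal mixture should certify that $H_n\approx\Phi$. To make this rigorous, we must handle two difficulties. Only frequencies up to order $\sqrt{\log n}$ are observable, and $\hat\Pi$ can vanish on long intervals when the nulls are a minority.

### 1.3 Main results

The first result shows that arbitrary dependence changes neither fundamental limit, and that both can be attained adaptively.

**Theorem 1** (Oracle tradeoffs under arbitrary dependence). *Fix $\alpha\in(0,1)$. There are rules $\delta^n_{\rm FDR}$ and $\delta^n_{\rm FDP}$, depending only on the data and $\alpha$, with the following properties.*

*(a) For every $n$, $\sup_{P\in\mathcal P_n}\mathrm{FDR}_P(\delta^n_{\rm FDR})\le\alpha$. For every prior $G$ with $\pi_0\in(0,1)$,*
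$$\mathrm{FNR}_{P_G}(\delta^n_{\rm FDR})\to\mathsf{FNR}^*(\alpha).$$

*(b) We have $\sup_{P\in\mathcal P_n}P(\mathrm{FDP}(\delta^n_{\rm FDP})>\alpha)\to0$. For every prior $G$ with $\pi_0\in(0,1)\setminus\{\alpha\}$,*
$$\mathrm{FNR}_{P_G}(\delta^n_{\rm FDP})\to\mathsf{mFNR}^*(\alpha).$$

No assumption is made on the tails, the signs or the separation of the non-null effects. The case $\pi_0=\alpha$ is excluded in (b) because $\mathsf{mFNR}^*$ can jump there.

The second result determines the speed of convergence in (1).

**Theorem 2** (The price of arbitrary dependence). *Suppose that the non-null part of $G$ has a density $g$ such that $\log g$ is Lipschitz on $\mathbb R$. Let $\alpha\in(0,\pi_0)$. There are constants $c,C>0$, depending on $G$ and $\alpha$, such that for all large $n$,*
$$\frac{c}{\sqrt{\log\log n}}\le\mathsf{FNR}^{\rm rob}_n(\alpha)-\mathsf{FNR}^*(\alpha)\le\frac{C(\log\log\log n)^2}{\sqrt{\log\log n}}.$$
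*The upper bound is attained by $\delta^n_{\rm FDR}$. The lower bound holds even for rules tailored to $G$ that control the FDR only for iid effects and exchangeable noise with exactly standard normal marginals.*

Finally, Gaussian noise is exceptional.

**Theorem 3** (Other noise distributions). *Let $f_0$ be a positive density satisfying one of the following:*

1. *$\sup_x f_0(x-1)/f_0(x)<\infty$;*
2. *$f_0$ is log-concave, is not Gaussian, and is $O(e^{-|x|^p})$ for some $p>1$.*

*Then there are a prior $G$ with $\pi_0\in(0,1)$ and an $\epsilon>0$ with the following property. Let $\alpha\le\pi_0+\epsilon$. Suppose that $P(\mathrm{FDP}(\delta^n)>\alpha)\to0$ uniformly over iid effects and exchangeable noise, independent of the effects, with marginal density $f_0$. Then, under the prior $G$ and iid noise from $f_0$, the rule accepts at least $\epsilon n$ hypotheses with probability tending to one, and $\liminf_n\mathrm{FNR}(\delta^n)>0$.*

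Since $\mathsf{mFNR}^*(\alpha)=0$ for $\alpha>\pi_0$, the analogue of Theorem 1(b) fails for these densities. They include the Laplace, logistic and Student laws, and all densities proportional to $e^{-|x|^p}$ with $p>0$, $p\ne2$.

### 1.4 Comparison with existing guarantees

Benjamini and Yekutieli [BY01] proved that the Benjamini–Hochberg (BH) procedure is valid under arbitrary dependence when run at level $\alpha/\sum_{j\le n}j^{-1}$. For BH this factor is necessary already under the global null [Hom83], and hence within $\mathcal P_n$. Under $P_G$, the corrected procedure makes $o(n)$ rejections, so its FNR tends to the trivial value $1-\pi_0$.

Other procedures valid under arbitrary dependence use reshaping [BR08, BR09], e-values [WR22] or e-closure [XSF+25, Ram26]. They do not require (A1). To our knowledge, none has been shown to attain the oracle tradeoff adaptively.

Even jointly Gaussian noise can make BH exceed its level [Dob26]. For small $\alpha$, its worst-case FDR in that setting lies between constant multiples of $\alpha\sqrt{\log(1/\alpha)}$ [Lei26] and $\alpha\log(1/\alpha)$ [Wei26]. Conditional calibration [FL22] restores validity when the correlations are known. Theorem 1 requires neither joint normality nor any knowledge of the dependence, and it loses no constant factor in the level.

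The data-driven procedure of [NW23] assumes independence and a known $\pi_0$, and controls the FDR asymptotically. Their extension to correlated data assumes a covariance matrix that approaches a multiple of the identity in spectral norm. Closest to Section 1.2 is the work of Sun and Stephens [SS18]. They fit the prior and the realized noise distribution jointly, and observe that correlation inflates the shoulders of a histogram rather than its tails. If the location and scale of the null are themselves unknown, mimicking the oracle requires sparse signals [RV22].

### 1.5 Organization

Section 2 recalls the oracle tradeoffs and develops estimates for subharmonic functions. Section 3 proves the stable uncertainty principle, constructs the procedures, and proves Theorems 1 and 2. Section 4 proves Theorem 3, and Section 5 concludes. One auxiliary proof is given in the appendix.

## 2 Preliminaries

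Throughout, $\varphi$ is the standard normal density, $\delta_{\{x\}}$ is the point mass at $x$, and $\operatorname{sinc}z=\sin z/z$. Constants $C$ may change from line to line.

### 2.1 The oracle tradeoffs

In a two-group model, let $W(x)=\mathbb P(\mu_1=0\mid X_1=x)$. Let $a(u)$ be the mean of $W(X_1)$ over the lowest $u$-fraction of its distribution, and let $b(u)$ be the mean of $1-W(X_1)$ over the remainder. Set $a(0)=b(1)=0$. We use the following facts from [NW23, Sections 2 and 3.1].

**(F1)** The function $a$ is nondecreasing, and is continuous on $(0,1]$. The function $b$ is nonincreasing, and is continuous on $[0,1)$. Moreover,
$$\mathsf{mFNR}^*(\alpha)=\min\{b(u):a(u)\le\alpha\},\qquad \mathsf{FNR}^*(\alpha)=\min\{\mathbb Eb(U):\mathbb Ea(U)\le\alpha\}.$$
The second minimum is attained by a $[0,1]$-valued $U$ with at most two values.

**(F2)** If a rule makes $k$ rejections, the conditional means of its FDP and FNP, given the data and the decisions, are at least $a_n(k)$ and $b_n(k)$. Here $a_n(k)$ averages the $k$ smallest $W(X_i)$, and $b_n(k)$ averages $1-W(X_i)$ over the others. For $\tau\in[1/n,1)$, with probability at least $1-12e^{-n\tau^4/2}$,
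$$|a_n(k)-a(k/n)|\le\tau\ \ \text{for all }k\ge\tau n,\qquad |b_n(k)-b(k/n)|\le\tau\ \ \text{for all }k\le(1-\tau)n.$$

Under $P_G$, the function $\pi_0/W(x)=\int e^{mx-m^2/2}G(dm)$ is strictly convex. Hence $W(X_1)$ has a continuous law, $a$ is strictly increasing, and $\mathsf{mFNR}^*$ is continuous on $(0,\pi_0)$. Write $F=G*\Phi$. Each pair $(a(u),b(u))$ equals $(A(I),B(I))$ for an acceptance interval $I$, possibly empty or unbounded, where
$$A(I)=\frac{\pi_0\Phi(I^c)}{F(I^c)},\qquad B(I)=1-\frac{\pi_0\Phi(I)}{F(I)},\qquad A(\mathbb R)=B(\emptyset)=0.$$

### 2.2 Auxiliary definitions and lemmas

Call a measurable set $S\subset\mathbb R$ *$(\ell,\rho)$-thick* in an interval if it occupies at least a fraction $\rho$ of each subinterval of length $\ell$. The first lemma shows that an atom keeps a characteristic function large on a set that is thick, with a bounded number of changes of scale.

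**Lemma 4.** *Let $\Pi$ be a probability measure with $\Pi(\{0\})\ge\kappa>0$. Let $T>1$, and let $E\subset\mathbb R$ have Lebesgue measure at most one. Put*
$$S=\{t\in[-T,T]\setminus E:|\hat\Pi(t)|\ge\kappa/4\}.$$
*There are scales $1=T_0<\dots<T_m=T$, with $m\le1+4/\kappa$, such that $S$ is $(8T_k/\kappa,\kappa/8)$-thick in $[-T_{k+1},T_{k+1}]$ for each $k<m$.*

*Proof.* Given $T_k<T$, let $T_{k+1}$ be the largest $t\le T$ such that $\Pi(1/t<|x|<1/T_k)\le\kappa/4$. If $T_{k+1}<T$, then $\Pi(1/T_{k+1}\le|x|<1/T_k)\ge\kappa/4$. These sets are disjoint, which gives the bound on $m$.

Let $J\subset[-T_{k+1},T_{k+1}]$ be an interval of length $\ell=8T_k/\kappa$. The average of $\cos(tx)$ over $t\in J$ equals one at $x=0$ and is nonnegative for $|x|\le1/T_{k+1}$. For $|x|\ge1/T_k$, its absolute value is at most $2/(\ell|x|)\le\kappa/4$. Thus the average of $\operatorname{Re}\hat\Pi$ over $J$ is at least $\kappa-\kappa/4-\kappa/4=\kappa/2$.

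It follows that $|\hat\Pi|\ge\kappa/4$ on a subset of $J$ of measure at least $\kappa\ell/4\ge2$. Removing $E$ leaves at least half of this measure. ∎

We use two standard bounds on harmonic measure. In a sector of radius $R$ and opening $\theta\le\pi$, the arc has harmonic measure at most $2(r/R)^{\pi/\theta}$ at distance $r$ from the vertex. In a half-disc of radius $R$, the arc has harmonic measure at most $2y/R$ at points within $R/2$ of the center and at distance $y$ from the diameter.

The next estimate is of a type going back to Benedicks [Ben80]. It is proved in Appendix A.

**Lemma 5.** *Let $v\ge0$ be continuous and subharmonic on $\mathbb C$, with $v\le M$ on the disc $|s-it_0|\le R$. Suppose that $v=0$ on $iS$, where $S$ is $(\ell,\rho)$-thick in $[t_0-R,t_0+R]$. Then*
$$v(s)\le C_\rho M\,\frac{\ell+|\operatorname{Re}s|}{R}\qquad\text{for }|s-it_0|\le R/2.$$

**Lemma 6.** *Let $S$ be as in Lemma 4. Let $v\ge0$ be continuous and subharmonic on $\mathbb C$, with $v=0$ on $iS$. Put $M(r)=\max_{|s|\le r}v(s)$. The following hold with constants depending only on $\kappa$.*

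*(a) $M(r)\le C(r/R)M(R)$ for $1\le r\le R\le T$.*

*(b) If $v=0$ on $\{\operatorname{Im}s\le0\}$, then $M(r)\le C(r/R)^2M(R)$ for $1\le r\le R\le T$.*

*(c) If $v(s)\le(\operatorname{Im}s)_+^2/2$ everywhere, then $M(\sqrt{\log T})\le C\log\log T$ for $T\ge C$.*

*Proof.* The number of scales in Lemma 4 is bounded. It therefore suffices to prove (a) and (b) for $T_k\le r\le R\le T_{k+1}$ and to multiply the resulting inequalities. Write $\ell=8T_k/\kappa$, so that $\ell\le Cr$.

(a) If $r\le R/2$, apply Lemma 5 with $t_0=0$. Otherwise the claim is trivial.

(b) Let $D\ge1$ be a constant to be chosen. We may assume that $D\ell\le R/2$, since otherwise $R/r$ is bounded. Put
$$q=\max_{D\ell\le\varrho\le R}M(\varrho)/\varrho^2.$$
For $0\le t\le R/2$, apply Lemma 5 in the disc with center $it$ and radius $\varrho=t\vee D\ell$. This gives
$$v(it)\le C\ell M(2\varrho)/\varrho\le C_1q\ell(t+D\ell),$$
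where $C_1$ does not depend on $D$.

Hence $v(s)-C_1q\ell(\operatorname{Im}s+D\ell)$ is nonpositive on the straight sides of the two upper quarter-discs of radius $R/2$. It is at most $M(R)$ on their arcs. The harmonic measure bound gives
$$M(\varrho)\le C_1q\ell(\varrho+D\ell)+8(\varrho/R)^2M(R)$$
for $\varrho\le R/2$, and this is trivial for $R/2<\varrho\le R$. Therefore $q\le2C_1q/D+8M(R)/R^2$. Taking $D\ge4C_1$ yields $q\le16M(R)/R^2$. Finally, $M(r)\le q(r\vee D\ell)^2\le Cqr^2$.

(c) Choose $k$ with $T_{k+1}/T_k\ge T^{1/m}$. Put $\ell=8T_k/\kappa$ and $R=T_{k+1}/2$, so that $\ell\le R$ for large $T$. Since $M(\varrho)\le\varrho^2/2$, Lemma 5 with radius $t\vee\ell$ gives
$$v(it)\le C\ell(t+\ell),\qquad 0\le t\le R.$$

As in the classical proof of Hardy's theorem, we now narrow the quadrant. Let $0<\theta\le1$. On the ray $\arg s=\theta$ we have $(\operatorname{Im}s)^2/2\le\theta\operatorname{Re}s\operatorname{Im}s$. Thus the subharmonic function
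$$v(s)-C\ell(\operatorname{Im}s+\ell)-\theta\operatorname{Re}s\operatorname{Im}s$$
is nonpositive on the straight sides of the sector $\{\theta\le\arg s\le\pi/2,\ |s|\le R\}$. It is at most $R^2$ on the arc.

The exponent in the harmonic measure bound is $\pi/(\pi/2-\theta)\ge2+\theta$. For $0\le\arg s\le\theta$, we have $v(s)\le\theta|s|^2$ directly. The second quadrant is treated in the same way. Consequently, for $\ell\le r\le R$,
$$\frac{M(r)}{r^2}\le\frac{C\ell}{r}+\theta+2\Big(\frac rR\Big)^\theta.$$

Take $r=\sqrt{\ell R}$ and $\theta=2m\log\log T/\log T$. Since $\ell/r=r/R\le CT^{-1/(2m)}$, we obtain $M(r)/r^2\le C\log\log T/\log T$. For large $T$ we have $r\ge\sqrt{\log T}$, and (b) transfers this bound to the radius $\sqrt{\log T}$. ∎

## 3 Proofs of main results

### 3.1 A stable uncertainty principle

For a finite signed measure $\nu$, define
$$\|\nu\|_T^2=\int_{-T}^T|\hat\nu(t)|^2e^{t^2}\,dt,\qquad \Delta_T=\frac{(\log\log T)^2}{\sqrt{\log T}}.$$
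The next proposition is the main step. It concerns any approximate factorization of a normal mixture into effects with an atom at zero and subgaussian noise. The noise must then be nearly normal, and the atom cannot be much larger than it appears.

**Proposition 7.** *For each $\kappa>0$ there is $C_\kappa\ge1$ such that the following holds for $T\ge C_\kappa$. Let $\Pi,H,G$ be probability measures with*
$$\Pi(\{0\})\ge\kappa,\qquad \|\Pi*H-G*\Phi\|_T^2\le1/T,$$
$$\int e^{sx}H(dx)\le(\log T)^2(1+s^2)e^{s^2/2}\quad\text{for all }s\in\mathbb R.$$
*Then, for every interval $I$,*
$$|H(I)-\Phi(I)|\le C_\kappa\Delta_T,\tag{2}$$
*and*
$$\Pi(\{0\})\le G(\{0\})+C_\kappa\Delta_T+C_\kappa G(0<|x|\le C_\kappa\Delta_T).\tag{3}$$

*Proof.* All constants depend only on $\kappa$. Consider the entire function
$$L(s)=e^{-s^2/2}\int e^{sx}H(dx).$$
It satisfies $L(0)=1$ and $L(\bar s)=\overline{L(s)}$. The hypotheses give
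$$|L(s)|\le(\log T)^2(1+|s|^2)e^{(\operatorname{Im}s)^2/2},\qquad \int_{-T}^T|\hat\Pi(t)L(it)-\hat G(t)|^2dt\le\frac1T.\tag{4}$$

*Step 1: $L$ is bounded on a large disc.* Apply Lemma 4, taking $E$ to be the subset of $[-T,T]$ where the integrand in (4) exceeds one. Then $|L(it)|\le8/\kappa$ for $t\in S$. Define
$$v(s)=\log^+\frac{|L(s)|}{(\log T)^2|s+i|^2}\quad\text{if }\operatorname{Im}s\ge0,\qquad v(s)=0\quad\text{otherwise}.$$
In the upper half-plane, $|s+i|^2\ge1+|s|^2$. Hence $v$ vanishes on the real axis, is continuous and subharmonic on $\mathbb C$, and is at most $(\operatorname{Im}s)_+^2/2$. For large $T$ it also vanishes on $iS$. Lemma 6(c) and conjugation symmetry give
$$\log|L(s)|\le C\log\log T\qquad\text{for }|s|\le\sqrt{\log T}.$$

Put $w=\log\log T/\sqrt{\log T}$. Apply Lemma 6(a) to $\log^+(\kappa|L|/8)$ with $r=1/w$ and $R=\sqrt{\log T}$. It shows that $|L|\le C$ on $|s|\le1/w$. By the Schwarz lemma,
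$$|L(s)-1|\le Cw|s|,\qquad |s|\le1/w.\tag{5}$$

*Step 2: proof of (2).* We have $\hat H(t)=e^{-t^2/2}L(it)$. By (5) and Esseen's smoothing inequality [Fel71, Section XVI.3], the Kolmogorov distance between $H$ and $\Phi$ is at most
$$\frac1\pi\int_{-1/w}^{1/w}\frac{|L(it)-1|}{|t|}e^{-t^2/2}dt+Cw\le Cw.$$

*Step 3: proof of (3).* Let $\tau$ be a small constant multiple of $1/w$, so that $|L-1|\le1/2$ on $|s|\le2\tau$. On $|t|\le2\tau$, write $1/L(it)=1+th(t)$. Then $h$ is analytic and $|h|\le1/(2\tau)$.

Put $d=4\log\tau/\tau$ and $\sigma^2=4\log\tau/\tau^2$. Let $\omega$ be the convolution of $\mathbf 1_{[-d,d]}$ with the $\mathcal N(0,\sigma^2)$ density. Then $0\le\omega\le1$, $\omega(0)\ge1-2\tau^{-2}$, and $\omega(x)\le\tau^{-2}$ for $|x|\ge2d$. Its Fourier transform satisfies
$$\hat\omega(t)=\frac{2\sin(dt)}{t}e^{-\sigma^2t^2/2},\qquad \int_{|t|>\tau}|\hat\omega|\le C\tau^{-2},\qquad\int|\hat\omega|^2\le C.$$
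Fourier inversion, (4) and the Cauchy–Schwarz inequality give
$$\int\omega\,d\Pi=\frac1{2\pi}\int_{-\tau}^\tau\frac{\hat\omega(t)\hat G(t)}{L(it)}dt+O(\tau^{-1})=\int\Big(\omega(x)+\frac{J(x+d)-J(x-d)}{2\pi i}\Big)G(dx)+O(\tau^{-1}),$$
where
$$J(y)=\int_{-\tau}^\tau h(t)e^{-\sigma^2t^2/2+ity}\,dt.$$

Clearly $|J|\le1$. For $|y|\ge d$, move the path of integration to the other three sides of the rectangle of height $\tau/2$ on the side where $y\operatorname{Im}t\ge0$. On the vertical sides, the exponential has modulus at most $e^{-3\sigma^2\tau^2/8}=\tau^{-3/2}$. On the horizontal side, it has modulus at most $e^{\sigma^2\tau^2/8-d\tau/2}=\tau^{-3/2}$. Thus $|J(y)|\le2\tau^{-3/2}$.

The integrand against $G$ is therefore $1+O(\tau^{-1})$ at zero, $O(\tau^{-1})$ for $|x|\ge2d$, and bounded elsewhere. Since $\int\omega\,d\Pi\ge\omega(0)\Pi(\{0\})$ and $d\le C\Delta_T$, inequality (3) follows. ∎

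### 3.2 Data-driven procedures

We collect all explanations of the data that are compatible with (A1) and (A2), and guard against the worst one. This follows the localization principle of [IW22], applied here to the effects and the noise together. For $n\ge16$, set
$$T=\tfrac12\sqrt{\log n},\qquad \epsilon_n=n^{-1/8},\qquad K=\frac{20\log\log n}{\alpha},\qquad \gamma_n=\frac{10}K+8n^{-1/4}.$$
If $n<16$ or $\gamma_n>\alpha$, both rules reject nothing.

Otherwise, let $\mathcal C_n$ be the set of pairs $(\Pi,H)$ of probability measures such that
$$\|\Pi*H-F_n\|_T<\epsilon_n,\qquad \int e^{sx}H(dx)\le K(1+s^2)e^{s^2/2}\quad\text{for all }s\in\mathbb R.\tag{6}$$
Let $N=\lfloor n^{1/4}\rfloor$. Let $\mathcal I_n$ consist of $\emptyset$ and the open intervals with endpoints among the normal quantiles $\Phi^{-1}(j/N)$, $0\le j\le N$. Thus $\mathbb R\in\mathcal I_n$ and $|\mathcal I_n|\le2\sqrt n$. Write $\delta^I$ for the rule that rejects when $X_i\notin I$. Define
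$$A_n(I)=\frac{\sup_{(\Pi,H)\in\mathcal C_n}\Pi(\{0\})H(I^c)+\epsilon_n}{F_n(I^c)},\qquad B_n(I)=1-\frac{\tilde\pi\,\Phi(I)-\epsilon_n}{F_n(I)},$$
where
$$\tilde\pi=\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)e^{t^2/2}\hat F_n(t)\,dt$$
is Jin's estimator of the null proportion [Jin08].

An empty supremum is zero, and each of $A_n(I)$ and $B_n(I)$ is set to zero when its denominator vanishes. The supremum is lower semicontinuous in the data, hence measurable. With ties broken in a fixed measurable way, the rules are as follows.

- $\delta^n_{\rm FDP}$ applies $\delta^I$, where $I\in\mathcal I_n$ minimizes $B_n(I)$ subject to $A_n(I)\le\alpha-\gamma_n$.
- $\delta^n_{\rm FDR}$ applies $\delta^I$ with $I\sim Q$, where the distribution $Q$ on $\mathcal I_n$ minimizes $\int B_n\,dQ$ subject to $\int A_n\,dQ\le\alpha-\gamma_n$.

The choice $I=\mathbb R$ is always feasible. The randomization in the second rule mirrors that of the compound oracle in [NW23].

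### 3.3 Proof of Theorem 1

**Validity.** Fix $P\in\mathcal P_n$. By (A1), the empirical distribution of the pairs $(\mu_i,\xi_i)$ keeps its law if the two vectors are rematched by an independent uniform permutation. Hoeffding's variance formula for permutation sums [Hoe51] then gives, for every complex function $\psi$ with $|\psi|\le1$,
$$\mathbb E\Big|\frac1n\sum_i\psi(\mu_i,\xi_i)-\iint\psi\,dG_n\,dH_n\Big|^2\le\frac1{n-1}\le\frac2n.\tag{7}$$

Taking $\psi(m,x)=e^{it(m+x)}$ yields $\mathbb E\|G_n*H_n-F_n\|_T^2\le4Tn^{-3/4}$. Hence $(G_n,H_n)$ violates the first condition in (6) with probability at most $4n^{-1/4}$.

Next, by (A2), Markov's inequality and $\sum_{j\in\mathbb Z}(1+j^2)^{-1}<10/3$, with probability at least $1-10/K$,
$$\int e^{jx}H_n(dx)\le\frac K3(1+j^2)e^{j^2/2}\qquad\text{for all }j\in\mathbb Z.$$
Log-convexity between consecutive integers gives the second condition in (6), because $e^{1/8}(1+(|s|+1)^2)\le3(1+s^2)$.

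Finally, (7) and a union bound show that, with probability at least $1-4n^{-1/4}$,
$$\frac1n\#\{i:\mu_i=0,\ \xi_i\notin I\}\le G_n(\{0\})H_n(I^c)+\epsilon_n\qquad\text{for all }I\in\mathcal I_n.$$

Combining these statements, with probability at least $1-\gamma_n$ we have $\mathrm{FDP}(\delta^I)\le A_n(I)$ for all $I\in\mathcal I_n$. Therefore
$$P(\mathrm{FDP}(\delta^n_{\rm FDP})>\alpha)\le\gamma_n,\qquad \mathrm{FDR}_P(\delta^n_{\rm FDR})\le(\alpha-\gamma_n)+\gamma_n=\alpha.$$

**Power.** We now work under $P_G$, with constants depending on $G$ and $\alpha$. Let $V_n(I)=n^{-1}\#\{i:\mu_i=0,\ X_i\in I\}$. By the same second-moment bounds, with probability $1-O(n^{-1/4})$,
$$\|F_n-F\|_T\le\epsilon_n,\qquad |F_n(I)-F(I)|\le\epsilon_n,\qquad V_n(I)\ge\pi_0\Phi(I)-\epsilon_n/2\tag{8}$$
for all $I\in\mathcal I_n$. We argue on this event, for large $n$.

Fix finitely many oracle intervals from Section 2.1. Choose $\kappa>0$ such that $\kappa\le\pi_0\Phi(I^c)$ for each of them other than $\mathbb R$. Constants may also depend on these intervals. Put
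$$\eta_n=\Delta_T+G(0<|x|\le C_\kappa\Delta_T).$$
Then $\eta_n\to0$ and $\gamma_n=O(\eta_n)$. By (8),
$$\tilde\pi=\int\operatorname{sinc}^2(Tx/2)\,G(dx)+O(\epsilon_n)=\pi_0+O(\eta_n).$$
It follows that $\tilde\pi\Phi(I)-\epsilon_n\le(1+C\eta_n)V_n(I)$ for every $I\in\mathcal I_n$. When $F_n(I)>0$, we have $\mathrm{FNP}(\delta^I)=1-V_n(I)/F_n(I)$. Hence
$$\mathrm{FNP}(\delta^I)\le B_n(I)+C\eta_n\qquad\text{for all }I\in\mathcal I_n.\tag{9}$$

Let $I$ be one of the fixed intervals. Round its finite endpoints to the grid to obtain $I_n\in\mathcal I_n$. This changes $\Phi(I)$ and $F(I)$ by $O(1/N)$. Suppose that $I\ne\mathbb R$, and let $(\Pi,H)\in\mathcal C_n$. We claim that
$$\Pi(\{0\})H(I_n^c)\le\pi_0\Phi(I^c)+C\eta_n.$$
If $\Pi(\{0\})<\kappa$, this holds by the choice of $\kappa$. Otherwise it follows from Proposition 7, because $\|\Pi*H-F\|_T^2\le4\epsilon_n^2\le1/T$ and $K\le(\log T)^2$. Together with the conventions for $\mathbb R$ and $\emptyset$, this gives
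$$A_n(I_n)\le A(I)+C\eta_n,\qquad B_n(I_n)\le B(I)+C\eta_n.\tag{10}$$

For (a), use (F1) to choose a distribution $Q^*$ on at most two intervals with $\int A\,dQ^*\le\alpha$ and $\int B\,dQ^*=\mathsf{FNR}^*(\alpha)$. Round these intervals, and move a fraction $C'\eta_n$ of the mass to $I=\mathbb R$. By (10), the resulting distribution is feasible when $C'$ is large enough. Its objective is at most $\mathsf{FNR}^*(\alpha)+O(\eta_n)$. By (9),
$$\mathrm{FNR}_{P_G}(\delta^n_{\rm FDR})\le\mathsf{FNR}^*(\alpha)+O(\eta_n).\tag{11}$$

For (b), fix $\alpha'<\alpha$ and take the interval attaining $\mathsf{mFNR}^*(\alpha')$. Its rounded version is eventually feasible, so $\limsup_n\mathrm{FNR}_{P_G}(\delta^n_{\rm FDP})\le\mathsf{mFNR}^*(\alpha')$. Let $\alpha'\uparrow\alpha$ and use continuity at $\alpha\ne\pi_0$.

In both cases, the matching lower limits follow from [NW23, Theorems 1 and 2], since $P_G\in\mathcal P_n$. ∎

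### 3.4 Proof of Theorem 2

Write $G=\pi_0\delta_{\{0\}}+\pi_1g(x)dx$, where $\pi_1=1-\pi_0$. Let $\lambda$ be the Lipschitz constant of $\log g$. Integrating $g(x+y)\ge g(x)e^{-\lambda|y|}$ over $y$ shows that $g\le\lambda/2$. Thus $\eta_n=O(\Delta_T)$, and (11) gives the upper bound.

For the lower bound, we construct dependent noise that conceals a fraction of order $(\log\log n)^{-1/2}$ of the nulls.

**Lemma 8.** *For all large $n$, there are $\beta\asymp(\log\log n)^{-1/2}$, a prior $\Pi$, and a real function $h$ such that:*

1. *$|h|\le9/8$, and $h\to1$ locally uniformly as $n\to\infty$;*
2. *$f=(1-\beta+\beta h)\varphi$ is a probability density;*
3. *$\Pi(\{0\})=\pi_0/(1-\beta)$;*
4. *$\|\Pi*f-G*\varphi\|_{L^1}=O(n^{-3})$.*

*Proof.* Put
$$J=\lceil5\log n\rceil,\qquad q=\sum_{j\le J}\frac1j,\qquad \varepsilon=\frac1{100q^2},\qquad \zeta=\varepsilon q\asymp\frac1{\log\log n}.$$
We use two products of the classical type introduced by Ingham [Ing34]:
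$$\Psi_1(z)=\prod_{j=1}^J\operatorname{sinc}\frac zj,\qquad \Psi_2(z)=\prod_{j=1}^\infty\operatorname{sinc}\frac{z}{3j^{3/2}}.$$
Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$, there are absolute constants $C,c_0>0$ such that
$$|\Psi_1(z)|\le e^{q|\operatorname{Im}z|}\min_{0\le j\le J}\frac{j!}{|z|^j},\qquad |\Psi_2(z)|\le e^{|\operatorname{Im}z|}\min\big(1,Ce^{-c_0|z|^{2/3}}\big).\tag{12}$$

*The noise.* Define
$$\Lambda(s)=e^{-\varepsilon s^2}\Psi_1(2\varepsilon s^2)\Psi_2(\zeta s^2).$$
By (12),
$$|\Lambda(x+iy)|\le e^{-\varepsilon x^2+\varepsilon y^2+6\zeta|xy|}\le e^{(\varepsilon+9\zeta^2/\varepsilon)y^2}\le e^{y^2/10}.$$
Let $Z,Z'$ be independent standard normals, and put $h(x)=\mathbb E\Lambda(x+iZ)$. This function is real, and $|h|\le(4/5)^{-1/2}<9/8$. Since $\Lambda\to1$ locally uniformly, dominated convergence gives part 1.

For real $s$, the mean value property gives
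$$\int e^{sx}h(x)\varphi(x)\,dx=e^{s^2/2}\,\mathbb E\Lambda(s+Z'+iZ)=e^{s^2/2}\Lambda(s).\tag{13}$$
This extends to complex $s$ by analyticity. In particular $\int h\varphi=1$, so part 2 holds for any $\beta\in(0,1/3]$.

*Approximation by a convolution.* Let $E_J(z)=\sum_{j\le J}z^j/j!$. Define a real function $k$ through
$$\hat k(t)=E_J(\varepsilon t^2)\Psi_1(2\varepsilon t^2)\Psi_2(\zeta t^2).$$
By (12), $|E_J(z/2)\Psi_1(z)|\le2e^{q|\operatorname{Im}z|}$. In the strip $|\operatorname{Im}t|\le\zeta^{-1/2}$ we therefore have
$$|\hat k(t)|\le C\exp\big(6|u|-c_0|u|^{4/3}\big),\qquad u=\sqrt\zeta\operatorname{Re}t.$$
Shifting the inversion integral to the appropriate edge of the strip gives
$$|k(x)|\le C\zeta^{-1/2}e^{-|x|/\sqrt\zeta},\qquad\int k=1.\tag{14}$$

By (13), the Fourier transform of $h\varphi-k*\varphi$ has modulus at most
$$\big(e^{\varepsilon t^2}-E_J(\varepsilon t^2)\big)e^{-t^2/2}\le2^{-J}e^{2\varepsilon t^2-t^2/2}.$$
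Hence $\sup|h\varphi-k*\varphi|\le C2^{-J}$. Also $\int e^{|x|}|h\varphi-k*\varphi|\,dx\le C$ by (14). Splitting the integral at $|x|=J$ yields
$$\|h\varphi-k*\varphi\|_{L^1}\le CJ2^{-J}+Ce^{-J}=O(n^{-3}).\tag{15}$$

*The prior.* Let $\beta=\beta_0\sqrt\zeta$ for a small constant $\beta_0>0$, and put
$$r=\sum_{j\ge1}\Big(\frac{-\beta}{1-\beta}\Big)^jk^{*j},\qquad \Pi=\frac{G+G*r}{1-\beta}.$$
For large $n$, (14) gives $\int e^{\lambda|x|}|k|\le C$ and $\sup e^{\lambda|x|}|k|\le C\zeta^{-1/2}$. Summing the geometric series,
$$\int e^{\lambda|x|}|r(x)|\,dx\le C\beta,\qquad |r(x)|\le C\beta_0e^{-\lambda|x|}.$$
The Lipschitz condition now gives $|g*r|\le C\beta g$ and $|r|\le C\beta_0g/g(0)$. For small $\beta_0$ and large $n$, it follows that $|G*r|\le\pi_1g$. Thus $\Pi$ is a positive measure and satisfies part 3.

By construction, $\Pi*((1-\beta)\delta_{\{0\}}+\beta k)=G$. Hence $\Pi$ has total mass one, and
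$$\Pi*f-G*\varphi=\beta\,\Pi*(h\varphi-k*\varphi).$$
Part 4 follows from (15). ∎

We now prove the lower bound. Put $p=(1+\beta/8)^{-1}$, so that $pf\le\varphi$. Draw the effects iid from $\Pi$. Independently, with probability $p$ draw the whole noise vector iid from $f$, and otherwise draw it iid from $(\varphi-pf)/(1-p)$. This noise is exchangeable, and its marginals are exactly standard normal.

Let $\delta^n$ control the FDR at level $\alpha$ in this model. Write $\mathrm{FDR}_1$ for its FDR conditional on the first noise branch, so that $p\,\mathrm{FDR}_1\le\alpha$. Put
$$\psi_i(x)=\mathbb E\Big[\frac{\delta_i}{1\vee\sum_j\delta_j}\,\Big|\,X=x\Big].$$
Then $\sum_i\psi_i\le1$, and
$$\mathrm{FDR}_1=\sum_i\int\psi_i(x)\,\frac{\pi_0f(x_i)}{1-\beta}\prod_{j\ne i}(\Pi*f)(x_j)\,dx.$$
By Lemma 8, replacing $\Pi*f$ with $G*\varphi$ changes this sum by $O(1/n)$. Therefore
$$(1-\beta)\mathrm{FDR}_1=\mathbb E_{P_G}\sum_i\psi_i(X)W(X_i)\big(1+\beta(h(X_i)-1)\big)+O(1/n).$$

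Since $g$ is positive, $W(x)\to0$ as $|x|\to\infty$. Part 1 of Lemma 8 then gives $\sup_xW(x)|h(x)-1|\to0$. The right side is thus $\mathrm{FDR}_{P_G}+o(\beta)$. For large $n$,
$$\mathrm{FDR}_{P_G}(\delta^n)\le\alpha(1-\beta)(1+\beta/8)+o(\beta)\le\alpha(1-\beta/2).\tag{16}$$

It remains to convert this unused level into a loss of power. By (F1), $\mathsf{FNR}^*(\alpha)>0=\mathsf{FNR}^*(\pi_0)$, because $b(u)>0$ for $u<1$. The convex function $\mathsf{FNR}^*$ therefore has a supporting line at $\alpha$ with slope $-\chi<0$. Hence
$$b(u)+\chi a(u)\ge\mathsf{FNR}^*(\alpha)+\chi\alpha\qquad\text{for all }u\in[0,1].\tag{17}$$

Apply (F2) with $\tau=n^{-1/5}$. On its event, we claim that
$$b_n(k)+\chi a_n(k)\ge\mathsf{FNR}^*(\alpha)+\chi\alpha-O(\tau)\qquad\text{for all }0\le k\le n.$$
For $\tau n\le k\le(1-\tau)n$, use (17) at $u=k/n$. For smaller $k$, use $b_n(k)\ge\pi_1-2\tau$ and (17) at $u=0$. For larger $k$, use $a_n(k)\ge\pi_0-2\tau$ and (17) at $u=1$. Taking expectations and using (16),
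$$\mathrm{FNR}_{P_G}(\delta^n)\ge\mathsf{FNR}^*(\alpha)+\chi\alpha\beta/2-O(n^{-1/5}).$$
Since $\beta\asymp(\log\log n)^{-1/2}$, the proof is complete. ∎

## 4 Extensions to other noise distributions

For Gaussian noise, the concealment in Lemma 8 is only approximate, and its size must shrink with $n$. For the densities in Theorem 3, it can be made exact.

*Proof of Theorem 3.* We first find priors $\Pi,G$ and a density $f\le Cf_0$ such that
$$\Pi*f=G*f_0,\qquad 0<G(\{0\})<\Pi(\{0\}).\tag{18}$$
In case 1, take
$$f=f_0(\cdot-1),\qquad \Pi=\tfrac23\delta_{\{0\}}+\tfrac13\delta_{\{-1\}},\qquad G=\tfrac23\delta_{\{1\}}+\tfrac13\delta_{\{0\}}.$$

In case 2, the moment generating function of $f_0$ is entire and of finite order. If it had no zeros, Hadamard's factorization would make it the exponential of a polynomial. Marcinkiewicz's theorem [Mar39] would then force $f_0$ to be Gaussian. So it has a zero $s_0=\sigma+i\tau$, which cannot be real. By conjugation and reflection, we may assume that $\tau>0$ and $\sigma\ge0$. Put
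$$k(x)=\frac{|s_0|^2}{\tau}e^{-\sigma x}\sin(\tau x)\mathbf 1\{x>0\},\qquad q=k*f_0.$$
Because $s_0$ is a zero,
$$\int_{-\infty}^xe^{-s_0(x-y)}f_0(y)\,dy=-\int_x^\infty e^{-s_0(x-y)}f_0(y)\,dy.$$
The function $q$ is a constant multiple of the imaginary part of either side.

The slope of $\log f_0$ tends to $\mp\infty$ as $x\to\pm\infty$. Thus the left side is $O(f_0(x))$ as $x\to-\infty$, and the right side is $O(f_0(x))$ as $x\to\infty$. Hence $|q|\le Cf_0$. Moreover, $q''+2\sigma q'+|s_0|^2q=|s_0|^2f_0$. Taking Fourier transforms at zero gives $\int q=1$. So $f=(1-\beta)f_0+\beta q$ is a density bounded by $Cf_0$ when $\beta>0$ is small.

For small $\lambda>0$, the function $(1-\frac12\cos\tau x)e^{-\lambda|x|}$ has a negative Fourier transform at $\tau$. Add an atom at zero that cancels this value, and normalize to obtain a prior $\Pi$ with $\hat\Pi(\tau)=0$. We have $|k*\Pi(x)|\le Ce^{-\lambda|x|}$. If $\sigma>0$, this holds on taking $\lambda<\sigma$. If $\sigma=0$, it follows from the two tail representations above, with $\Pi$ in place of $f_0$.

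Consequently $G=(1-\beta)\Pi+\beta\,k*\Pi$ is a positive measure for small $\beta$. It satisfies $G*f_0=\Pi*f$, so it has mass one. Its atom at zero is $(1-\beta)\Pi(\{0\})$. This proves (18).

Now put $\epsilon=(\Pi(\{0\})-\pi_0)/3$. As in Section 3.4, there is exchangeable noise with marginal $f_0$ that is iid from $f$ with a fixed positive probability. On this branch, under the prior $\Pi$, the null fraction tends to $\pi_0+3\epsilon$. Accepting fewer than $\epsilon n$ hypotheses then gives an FDP of at least $\pi_0+2\epsilon-o_P(1)$, which exceeds $\alpha$. The rule must therefore accept at least $\epsilon n$ hypotheses with conditional probability tending to one.

By (18), the data on this branch have exactly the same law as under the prior $G$ with iid noise from $f_0$. The same conclusion holds there. By (F2), $\liminf_n\mathrm{FNR}\ge b(1-\epsilon)$, and this is positive because $f_0>0$ implies $W<1$. ∎

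## 5 Conclusions and Discussions

In the normal means problem with exchangeable effects independent of the noise, requiring FDR control under arbitrary dependence leaves the asymptotic FDR–FNR tradeoff unchanged. Subgaussian marginals limit the tails of the realized noise distribution. When true nulls are present, a histogram that fits a normal mixture limits its Fourier transform. The two restrictions meet exactly at the threshold of Hardy's theorem, and this criticality explains the slow rate in Theorem 2.

These are results about what is possible. The procedures of Section 3.2 involve an infinite-dimensional optimization, and we have not tuned their constants for realistic sample sizes. Their validity uses (A1), and their optimality is measured under independent noise. We have not determined the best power of a robust rule when the noise is in fact strongly dependent.

Two questions about the rate also remain. The first is to close the factor $(\log\log\log n)^2$ in Theorem 2. The second is to find the rate for Gaussian or compactly supported slabs. The upper bound applies to any bounded slab density, but the construction in Lemma 8 needs tails that are at least exponential.

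## Appendix A. Proof of Lemma 5

Translate and rotate so that the disc is centered at zero and the thick set $S$ lies on the real axis. Put $m(r)=\max_{[-r,r]}v$.

Let $x\in[-r,r]$ and $2\ell\le d\le R-r$. In each half-disc of radius $d$ about $x$, compare $v$ with the half-plane Poisson integral of $v\mathbf 1_{[x-d,x+d]}$. The maximum principle gives, for nonreal $z$ with $|z-x|\le d/2$,
$$v(z)\le m(r+d)(1-\omega(z))+\frac{2M|\operatorname{Im}z|}{d},\qquad \omega(z)=\frac1\pi\int_{S\cap[x-\ell/2,\,x+\ell/2]}\frac{|\operatorname{Im}z|}{|z-y|^2}\,dy.$$
On the circle $|z-x|=\ell$, thickness gives $\omega(z)\ge4\rho|\operatorname{Im}z|/(9\pi\ell)$. The average of $\omega$ over this circle is therefore at least $\rho/12$. Put $\theta=1-\rho/12$. The sub-mean value inequality yields
$$m(r)\le\theta\,m(r+d)+2M\ell/d.$$
This is also trivially true when $0<d<2\ell$.

Iterate from $r=3R/4$ with steps $d_j=(R/4)(1-\sqrt\theta)\theta^{j/2}$, $j\ge0$. These steps sum to $R/4$, so
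$$m(3R/4)\le2M\ell\sum_{j\ge0}\frac{\theta^j}{d_j}\le C_\rho\frac{M\ell}R.$$

Finally, let $|z|\le R/2$. If $|\operatorname{Im}z|\le R/8$, the maximum principle in the half-disc of radius $R/4$ about $\operatorname{Re}z$ gives
$$v(z)\le m(3R/4)+8M|\operatorname{Im}z|/R.$$
If $|\operatorname{Im}z|>R/8$, the same bound follows from $v\le M$. ∎
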